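# A CONVERSE THEOREM FOR THE GAUSS–NEWTON METHOD ON ANALYTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ng proved that, near a quasi-regular solution of $F(x)\in C$, the Gauss–Newton method for $h\circ F$ converges quadratically for every convex $h$ with $\operatorname{argmin}h=C$. We prove a converse when $F$ is analytic, the norms are Euclidean, and $F$ maps the solution into the relative interior of $C$. This covers all analytic systems of equations. Quasi regularity follows if, for each such $h$, the steps are of the order of the distance to the solution set and reduce that distance, uniformly near the solution, by a factor smaller than $1/2$. Nothing is assumed about the rank of $F'$ or the shape of the solution set.

The main tool is a lower bound at an arbitrary analytic zero. If the linearized equations have solutions of the order of the distance to the zero set, then the worst one-step factor of the least-norm Newton method is at least $1-1/\theta$, where $\theta$ is the Łojasiewicz exponent. For holomorphic systems with generically injective Jacobian we also obtain a normal form. The constant $1/2$ is sharp. The criterion fails, for some polynomial $F$, at every relative boundary point of $C$, except possibly where $C$ is locally half of an affine subspace.

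**Key words.** Gauss–Newton method, convex composite optimization, quasi regularity, error bound, Łojasiewicz exponent, singular solution

**AMS subject classifications.** Primary, 65H10, 90C30; Secondary, 32B20, 47J25

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^v}h(F(x)),\tag{1.1}$$

where $F:\mathbb R^v\to\mathbb R^m$ is smooth and $h$ is a finite convex function whose set $C$ of minimizers is nonempty. Every solution of the inclusion

$$F(x)\in C\tag{1.2}$$

solves (1.1). Let $S$ be the solution set of (1.2), and let $\mathcal H(C)$ be the family of finite convex functions with $\operatorname{argmin}h=C$. All norms are Euclidean. We study the Gauss–Newton method in the form used in [5, 17, 18].

**Algorithm A$(\eta,\Delta,x_0)$.** Fix $\eta\ge1$ and $0<\Delta<\infty$. Let $D_\Delta(x)$ be the set of minimizers of $h(F(x)+F'(x)d)$ over $\|d\|\le\Delta$. A *step at $x$* is any $d\in D_\Delta(x)$ with $\|d\|\le\eta\operatorname{dist}(0,D_\Delta(x))$. Put $x_{k+1}=x_k+d_k$, where $d_k$ is a step at $x_k$, and stop if $d_k=0$.

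Quadratic convergence was obtained under regularity assumptions by Robinson [20], Burke and Ferris [5], and Li and Wang [18]. Li and Ng [17] replaced regularity by a weaker condition. Write

$$\mathcal D(x)=\{d:F(x)+F'(x)d\in C\},\qquad \delta(x)=\operatorname{dist}(0,\mathcal D(x))\in[0,\infty].$$

A point $\bar x$ is *quasi-regular* if, for some $\beta>0$,

$$\delta(x)\le\beta\operatorname{dist}(F(x),C)\quad\text{for all }x\text{ near }\bar x.\tag{1.3}$$

They allow $\beta$ to increase with $\|x-\bar x\|$, which gives the same class of points. Later analyses, such as [11, 14], also use this condition as a hypothesis.

Near a quasi-regular solution, whichever $h\in\mathcal H(C)$ is used, every step satisfies

$$\|d\|\le K\operatorname{dist}(x,S),\qquad \operatorname{dist}(x+d,S)\le K\operatorname{dist}(x,S)^2.\tag{1.4}$$

This pair of estimates is the usual form of quadratic convergence to a set of nonisolated solutions [12, 23]. We ask whether quasi regularity is necessary for it.

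The difficulty is that (1.4) does not mention the size of the residual, whereas (1.3) implies the error bound $\operatorname{dist}(x,S)=O(\operatorname{dist}(F(x),C))$. For equations, that bound forces $S$ to be a manifold [2]. A converse must therefore exclude every singularity of $S$ using only the behavior of the iteration.

Theorem 4.2 gives such a converse for analytic $F$ with $F(\bar x)\in\operatorname{ri}C$. The second estimate in (1.4) may even be weakened to $\operatorname{dist}(x+d,S)\le q\operatorname{dist}(x,S)$ with $q<1/2$. The proof rests on Theorem 4.1. For an analytic equation $F(x)=0$ with $F\not\equiv0$ and $\delta(x)=O(\operatorname{dist}(x,S))$, it states that

$$\limsup_{x\to\bar x,\ x\notin S}\frac{\operatorname{dist}\big(x-F'(x)^\dagger F(x),S\big)}{\operatorname{dist}(x,S)}\ \ge\ 1-\frac1\theta .\tag{1.5}$$

Here $\dagger$ denotes the Moore–Penrose inverse, and $\theta$ is the least exponent such that $\|F(x)\|\ge c\operatorname{dist}(x,S)^\theta$ near $\bar x$ for some $c>0$.

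For a scalar root of multiplicity $k$, the right side of (1.5) is the classical factor $1-1/k$. In several variables, linear rates have been established under nondegeneracy conditions on higher derivatives [7, 13, 15, 19]. Those results describe whole sequences at particular kinds of singularity. Inequality (1.5) concerns the worst single step and needs no condition on higher derivatives.

Constant rank [3] is another sufficient condition for fast convergence, and so is the error bound for regularized methods [23]. Jittorntrum and Osborne [16] studied necessary conditions for second order convergence in approximation problems with a fixed polyhedral norm. The lower bounds of Yudin and Gasnikov [24] use specially constructed instances, while (1.5) applies to each individual system satisfying its hypothesis. We know of no earlier converse that allows an arbitrary analytic solution set.

To prove (1.5) we study the fibers of $F$ over a ray in $\mathbb R^m$. Repeated rescaling turns them into a self-similar family, on which we find a point where the Newton step is radial. The rescaling terminates by a dimension reduction argument of the kind introduced by Federer [10].

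## 2. Preliminaries

A set or map is called *definable* if it is globally subanalytic. We use the following facts [8, 9].

**(D1)** Semialgebraic sets are definable, as is the restriction of an analytic map to a closed ball inside its domain. Definability is preserved by first-order constructions. A definable family of nonempty sets has a definable selection. Definable sets have finite $C^1$ cell decompositions, dimension is additive along fibers of constant dimension, and $\dim(\overline A\setminus A)<\dim A$ for $A\neq\emptyset$.

**(D2)** A definable curve $f(t)$ either vanishes for large $t$, or is $C^1$ for large $t$ and satisfies
$$f(t)=t^a(e+o(1)),\qquad tf'(t)=t^a(ae+o(1))\qquad(t\to\infty)$$
with $a\in\mathbb Q$ and $e\ne0$. Only finitely many exponents $a$ occur in a definable family.

**(D3)** For a definable family of real functions on an interval, there is $n$ such that each member, after at most $n$ points are removed, is $C^1$ with monotone derivative on every remaining subinterval.

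Limits of closed sets are taken in the Painlevé–Kuratowski sense. This convergence is metrizable, and for nonempty limits it amounts to locally uniform convergence of distance functions [22, Chapter 4]. A definable family $A_t$ has a definable limit as $t\to\infty$, because $\operatorname{dist}(z,A_t)$ has a limit in $[0,\infty]$ for every $z$.

In the rest of this section, $F$ is analytic and not identically zero near $\bar x$, $F(\bar x)=0$, and $S=F^{-1}(0)$. The first lemma is a form of the Łojasiewicz inequality.

**Lemma 2.1.** *There is a rational $\theta\ge1$ such that, for every sufficiently small $R>0$ and some $c_R>0$,*
$$\min\{\|F(x)\|:\|x-\bar x\|\le R,\ \operatorname{dist}(x,S)=s\}=c_Rs^\theta(1+o(1))\quad(s\downarrow0).\tag{2.1}$$
*Thus $\theta$ is the least exponent for which $\|F(x)\|\ge c\operatorname{dist}(x,S)^\theta$ holds near $\bar x$ with some $c>0$.*

*Proof.* For small $s$ the minimum exists and is positive, and it is definable in $(R,s)$. By (D2) it has the form (2.1) with an exponent $\theta_R$ taking finitely many values. Since $\theta_R$ is nondecreasing in $R$, it is constant for small $R$. It is at least $1$ because $F$ is locally Lipschitz. ∎

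**Lemma 2.2.** *Let $P$ be the orthogonal projection onto the range of $F'(\bar x)$. If $\theta<2$, then $\theta=1$, and $S$ coincides near $\bar x$ with the analytic manifold $W=\{x:PF(x)=0\}$.*

*Proof.* The map $PF$ is a submersion at $\bar x$ onto the range of $P$. Hence $W$ is locally a manifold containing $S$, its tangent space at $\bar x$ is $\ker F'(\bar x)$, and $\operatorname{dist}(x,W)=O(\|F(x)\|)$. It suffices to show that $F$ vanishes on $W$ near $\bar x$.

Suppose not, and let $\varphi$ be an analytic parametrization of $W$ with $\varphi(0)=\bar x$. The first nonzero homogeneous term $H$ of $F\circ\varphi$ has degree at least two. Choose $u$ with $H(u)\ne0$. Then $F\circ\varphi$ has no small nonzero zeros in a conic neighborhood of $u$. Consequently $\operatorname{dist}(\varphi(tu),S)\ge ct$ for small $t>0$, while $F(\varphi(tu))=O(t^2)$. This gives $\theta\ge2$. ∎

Let $B$ be a small closed ball about $\bar x$, and let $r\ge1$ be the maximal rank of $F'$ on $B$. The set $\Omega$ where this rank is attained is open and dense in $B$. Call $w\in\mathbb R^m\setminus\{0\}$ *good* if only finitely many positive multiples of $w$ lie in $F(B\setminus\Omega)$. This is a definable condition, since a definable subset of $\mathbb R$ is finite exactly when it contains no interval.

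**Lemma 2.3.** *The points $x\in B$ for which $F(x)$ is good are dense in $B$.*

*Proof.* On each cell of $B\setminus\Omega$ the map $F$ has rank less than $r$, so $\Sigma=F(B\setminus\Omega)$ has dimension less than $r$. The ray through a nonzero vector that is not good meets $\Sigma$ in a set of dimension one. The union of these rays therefore has dimension at most $\dim\Sigma<r$. But every nonempty open subset of $\Omega$ has an image of dimension $r$, which must contain a good vector. ∎

## 3. Regularities

In this section $C$ is any nonempty closed convex set, $\bar x\in S$, and $F'$ is Lipschitz near $\bar x$. Put $\rho(x)=\operatorname{dist}(F(x),C)$, and let $\sigma_C$ be the support function of $C$.

**Definition 3.1.** Fix $h$, $\eta$ and $\Delta$. Algorithm A is *$q$-contractive at $\bar x$* if there is $K$ such that every step $d$ at every $x$ near $\bar x$ satisfies
$$\|d\|\le K\operatorname{dist}(x,S),\qquad \operatorname{dist}(x+d,S)\le q\operatorname{dist}(x,S).\tag{3.1}$$
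It is *uniformly quadratic at $\bar x$* if (1.4) holds in place of (3.1).

The least-norm element of $D_\Delta(x)$ is a step for every $\eta$. The next statement is the local content of the theorem of Li and Ng [17]. We include the short argument.

**Proposition 3.2.** *If $\bar x$ is quasi-regular, then $\operatorname{dist}(x,S)\le2\beta\rho(x)$ near $\bar x$, and Algorithm A is uniformly quadratic at $\bar x$ for all $h\in\mathcal H(C)$, $\eta$ and $\Delta$.*

*Proof.* Let $L$ be a Lipschitz constant of $F'$. For $x$ near $\bar x$ and small $d\in\mathcal D(x)$ we have $\rho(x+d)\le L\|d\|^2/2$. Moving repeatedly by the least-norm element of $\mathcal D$ therefore at least halves $\rho$ each time. The resulting sequence has length at most $2\beta\rho(x)$, stays near $\bar x$, and converges to a point of $S$. This proves the error bound.

Near $\bar x$ we have $\delta(x)\le\Delta$, so $D_\Delta(x)=\{d\in\mathcal D(x):\|d\|\le\Delta\}$. Every step thus satisfies $\|d\|\le\eta\beta\rho(x)=O(\operatorname{dist}(x,S))$ and $\operatorname{dist}(x+d,S)\le\beta L\|d\|^2$. ∎

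Inconsistent linearizations can be detected by a suitable outer function. We prescribe its supporting hyperplanes at rapidly decreasing scales; see [4] for related constructions.

**Lemma 3.3.** *Let $z_j$ converge to a point of $C$, and let $y_j$ be unit vectors with $g_j:=\langle y_j,z_j\rangle-\sigma_C(y_j)>0$. Then there is $h\in\mathcal H(C)$ such that $\partial h(z_j)$ contains a positive multiple of $y_j$ for infinitely many $j$.*

*Proof.* Put $\rho_j=\operatorname{dist}(z_j,C)\ge g_j$, and pass to a subsequence with $\rho_{j+1}\le g_j/2$. Define
$$\ell_j(z)=\langle y_j,z\rangle-\sigma_C(y_j)-g_j/2,\qquad k_j(z)=\max\{0,\ \ell_j(z),\ \operatorname{dist}(z,C)-\rho_j\}.$$
Then $0\le k_j\le\operatorname{dist}(\cdot,C)$, $k_j(z_j)=\ell_j(z_j)=g_j/2$, and $k_j(z_i)=0$ for $i>j$. Set
$$\varepsilon_1=1,\qquad \varepsilon_{j+1}=\frac{\varepsilon_jg_j}{2\rho_j},\qquad h=\sup_j\varepsilon_jk_j.$$
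This function is finite and convex. It vanishes exactly on $C$, since $\rho_j\to0$.

For $i>j$ we have $\varepsilon_ik_i(z_j)\le\varepsilon_{j+1}\rho_j=\varepsilon_jg_j/2$, and for $i<j$ we have $k_i(z_j)=0$. Hence $h(z_j)=\varepsilon_j\ell_j(z_j)$. Since $h\ge\varepsilon_j\ell_j$, it follows that $\varepsilon_jy_j\in\partial h(z_j)$. ∎

**Proposition 3.4.** *Suppose that for every $h\in\mathcal H(C)$ there are $\eta$, $\Delta$ and $q<1$ for which Algorithm A is $q$-contractive at $\bar x$. Then, for some $K$,*
$$\delta(x)\le K\operatorname{dist}(x,S)\quad\text{for all }x\text{ near }\bar x.\tag{3.2}$$

*Proof.* First take $h=\operatorname{dist}(\cdot,C)$, and let $d$ be a step at $x$. Near $\bar x$ we have $\|d\|\le K\operatorname{dist}(x,S)<\Delta$, so $d$ is an unconstrained minimizer of the subproblem. It remains to show that $d\in\mathcal D(x)$.

If not, let $y$ be the gradient of $\operatorname{dist}(\cdot,C)$ at $F(x)+F'(x)d$. Then $\|y\|=1$, $F'(x)^Ty=0$, and
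$$\langle y,F(x)\rangle-\sigma_C(y)=\operatorname{dist}(F(x)+F'(x)d,C)>0.$$
Suppose this occurs along a sequence $x_j\to\bar x$, and apply Lemma 3.3 with $z_j=F(x_j)$. For the resulting $h$ and infinitely many $j$, the vector $0$ minimizes $h(F(x_j)+F'(x_j)d)$. For every $\eta$ and $\Delta$ the algorithm then stops at $x_j\notin S$, contradicting (3.1). ∎

**Corollary 3.5.** *If $\operatorname{dist}(x,S)=O(\rho(x))$ near $\bar x$, then $\bar x$ is quasi-regular if and only if the hypothesis of Proposition 3.4 holds.*

The remaining task is to derive the error bound from the convergence estimate.

## 4. Convergence criterion

**Theorem 4.1.** *Let $C=\{0\}$. Let $F$ be analytic and not identically zero near $\bar x\in S$, and suppose that (3.2) holds. Put $N(x)=x-F'(x)^\dagger F(x)$. Then, with $\theta$ and $\Omega$ as in section 2,*
$$\limsup_{x\to\bar x,\ x\in\Omega\setminus S}\frac{\operatorname{dist}(N(x),S)}{\operatorname{dist}(x,S)}\ge1-\frac1\theta .$$

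**Theorem 4.2.** *Let $C$ be closed and convex, let $F$ be analytic near $\bar x$, and suppose that $F(\bar x)\in\operatorname{ri}C$. The following are equivalent.*

(a) *The point $\bar x$ is quasi-regular.*

(b) *Algorithm A is uniformly quadratic at $\bar x$ for all $h\in\mathcal H(C)$, $\eta$ and $\Delta$.*

(c) *For every $h\in\mathcal H(C)$ there are $\eta$, $\Delta$ and $q<1/2$ for which Algorithm A is $q$-contractive at $\bar x$.*

*When they hold, $S$ is an analytic manifold near $\bar x$.*

*Proof of Theorem 4.2, assuming Theorem 4.1.* Proposition 3.2 gives (a)⇒(b), and (b)⇒(c) is immediate. Assume (c). Then (3.2) holds by Proposition 3.4.

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\operatorname{aff}C-F(\bar x)$, and put $G=\Pi(F-F(\bar x))$. Near $F(\bar x)$ the set $C$ coincides with its affine hull. Hence, near $\bar x$, we have $S=G^{-1}(0)$ and $\rho=\|G\|$. Moreover, a small vector $d$ belongs to $\mathcal D(x)$ exactly when $G(x)+G'(x)d=0$. By (3.2), the least-norm step of Algorithm A near $\bar x$ is therefore $-G'(x)^\dagger G(x)$.

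If $G$ vanishes near $\bar x$, there is nothing to prove. Otherwise Theorem 4.1, applied to $G$, gives $1-1/\theta\le q<1/2$. By Lemma 2.2, $\theta=1$ and $S$ is locally a manifold. Thus $\operatorname{dist}(x,S)=O(\rho(x))$, and (3.2) yields (a). ∎

We now prove Theorem 4.1. Take $\bar x=0$ and an arbitrarily small $R>0$. Let $B$ be the closed ball of radius $2R$. We may assume that (3.2) and $\|F(x)\|\ge c\operatorname{dist}(x,S)^\theta$ hold on $B$. Replace $S$ by its intersection with the closed ball of radius $4R$. This makes $S$ compact and definable without changing $\operatorname{dist}(\cdot,S)$ on $B$. For $\kappa>0$, put $E(\kappa)=\max\{\kappa,1/\kappa\}^K$.

**Lemma 4.3.** *Suppose the closed ball about $x$ of radius $(E(\kappa)-1)\operatorname{dist}(x,S)$ lies in the interior of $B$. Then it contains a point $x'$ with*
$$F(x')=\kappa F(x),\qquad \operatorname{dist}(x',S)\ge\operatorname{dist}(x,S)/E(\kappa).$$

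*Proof.* The map $\Gamma(u)=\{d\in\mathcal D(u):\|d\|\le K\operatorname{dist}(u,S)\}$ is bounded, has closed graph, and has nonempty convex values. So each of the inclusions $\dot u\in\pm\Gamma(u)$, $u(0)=x$, has a solution that can be continued as long as it remains in the interior of $B$ [1, Chapter 2]. Along it, $F(u(t))=e^{\mp t}F(x)$. Gronwall's inequality gives
$$e^{-Kt}\operatorname{dist}(x,S)\le\operatorname{dist}(u(t),S)\le e^{Kt}\operatorname{dist}(x,S),$$
and hence $\|u(t)-x\|\le(e^{Kt}-1)\operatorname{dist}(x,S)$. Choose the appropriate sign and $t=|\log\kappa|$. ∎

By Lemmas 2.1 and 2.3 and (D1), there is a definable curve $x(t)$, for large $t$, such that $F(x(t))$ is good and
$$\|x(t)\|<R+\frac1t,\qquad \frac1{2t}<\operatorname{dist}(x(t),S)<\frac2t,\qquad \|F(x(t))\|=O(t^{-\theta}).\tag{4.1}$$
It converges to a point $x_\infty\in S$ with $\|x_\infty\|\le R$.

We work with pairs $M=(T,Z)$ of closed sets $T\subset\mathbb R^v$ and $Z\subset\mathbb R^v\times(0,\infty)$, and write $Z_\lambda=\{z:(z,\lambda)\in Z\}$. For $c\in\mathbb R^v$ and $s,\kappa>0$, the rescaled pair $M[c,s,\kappa]$ has first component $(T-c)/s$ and slices $(Z_{\kappa\lambda}-c)/s$. For a good vector $w$, let $M_w$ be the pair with first component $S$ and slices
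$$S\cup\{x\in B:F(x)=\lambda w\}.$$

A *model* is a definable pair $(T,Z)$ with $T\ne\emptyset$ that is the limit of a sequence
$$(T^j,Z^j)=M_{w_j}[c_j,s_j,1],\qquad w_j\text{ good},\quad c_j\to x_\infty,\quad s_j\to0.\tag{4.2}$$
A *blow-up* of a model $M$ is the limit as $t\to\infty$ of $M[c(t),t^b,t^k]$, provided its first component is nonempty. Here $c(t)$ is definable, $b\in\mathbb Q$, and $k\in\{0,1\}$. A model is *homogeneous of degree $\gamma$* if $\lambda^\gamma T=T$ and $Z_\lambda=\lambda^\gamma Z_1$ for all $\lambda>0$.

**Lemma 4.4.** *Let $M=(T,Z)$ be a model, obtained from (4.2).*

(i) *Every $z\in Z_\lambda\setminus T$ is a limit of points of $Z^j_\lambda$.*

(ii) *For $z\in Z_\lambda\setminus T$ and $\kappa>0$, there is $z'\in Z_{\kappa\lambda}\setminus T$ with $\|z'-z\|\le(E(\kappa)-1)\operatorname{dist}(z,T)$.*

(iii) *Every blow-up of $M$ is a model, and it is invariant under all translations of $\mathbb R^v$ that leave $T$ and every $Z_\lambda$ invariant together with all their real multiples.*

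(iv) *If $c(t)=c_0+t^a(e+o(1))$ with $e\ne0$, $a\ne0$ and $a>b$, then the blow-up is also invariant under translations along $\mathbb Re$.*

*Proof.* Choose $(z_j,\lambda_j)\in Z^j$ tending to $(z,\lambda)$. For large $j$ we have $z_j\notin T^j$, so $F(c_j+s_jz_j)=\lambda_jw_j$. The points $c_j+s_jz_j$ tend to $x_\infty\in S\cap\operatorname{int}B$, so Lemma 4.3 applies to them. With the factor $\lambda/\lambda_j$ it gives (i). With the factor $\kappa\lambda/\lambda_j$, and after passing to a convergent subsequence, it gives (ii).

Each $M[c,s,\kappa]$ is the limit of $M_{\kappa w_j}[c_j+s_jc,s_js,1]$, and $\kappa w_j$ is good. A diagonal argument shows that a blow-up is again a limit of the form (4.2). It is definable by section 2. Invariance under a subspace of translations survives both rescaling and limits. This proves (iii).

For (iv), fix $u\in\mathbb R$ and put $\tilde t=t(1+ut^{b-a}/a)$. Then $\tilde t/t\to1$, and (D2) gives $c(\tilde t)-c(t)=t^b(ue+o(1))$. The limit taken along $\tilde t$ is thus the translate by $-ue$ of the limit taken along $t$. These two limits are equal. ∎

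The next lemma produces a self-similar family of fibers, together with a point whose velocity is normal to its fiber.

**Lemma 4.5.** *There are a homogeneous model $(T,Z)$ of rational degree $\gamma\le1/\theta$, points $z_0\in Z_1\setminus T$ and $p\in\mathbb R^v$, and $\mu\in\mathbb R$, such that $z_0$ is the unique nearest point of $Z_1$ to $p$ and*
$$\gamma z_0=\mu(p-z_0).\tag{4.3}$$

*Proof.* Call a model *admissible* if $Z_1\setminus T\ne\emptyset$ and, for some constant $A$,
$$\omega(\lambda):=\sup_{z\in Z_\lambda}\operatorname{dist}(z,T)\le A\lambda^{1/\theta}\quad\text{for all }\lambda\ge1.$$
The limit of $M_{F(x(t))}[x(t),1/t,1]$ is admissible. Indeed, (4.1) gives $0\in Z_1$ and $1/2\le\operatorname{dist}(0,T)\le2$. Also, any $x\in B$ with $F(x)=\lambda F(x(t))$ satisfies $\operatorname{dist}(x,S)\le A\lambda^{1/\theta}/t$ by the Łojasiewicz inequality.

Choose an admissible model $M$ and a subspace $V$ of translations leaving it invariant, with $\dim V$ as large as possible. Let $Q$ be the orthogonal projection onto $V^\perp$.

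*Step 1: we may assume that $M$ is homogeneous.* By Lemma 4.4(ii), $\omega$ is positive. So $\omega(t)\sim\omega_0t^\gamma$ as $t\to\infty$, with $\omega_0>0$ and rational $\gamma\le1/\theta$. Choose a definable curve $z(t)\in Z_t\cap V^\perp$ with $\operatorname{dist}(z(t),T)\ge\omega(t)/2$.

For any definable $c(t)=z(t)+O(t^\gamma)$, the limit $(T',Z')$ of $M[c(t),t^\gamma,t]$ is admissible. To see this, note that the limit of $(z(t)-c(t))/t^\gamma$ lies in $Z'_1$, at distance between $\omega_0/2$ and $\omega_0$ from $T'$. In addition, $\operatorname{dist}(\cdot,T')\le\omega_0\lambda^\gamma$ on $Z'_\lambda$.

Let $c_0=\lim z(t)$ if this limit is finite, and $c_0=0$ otherwise. Either $z(t)=c_0$ for large $t$, or $z(t)=c_0+t^a(e+o(1))$ with $a\ne0$ and $0\ne e\in V^\perp$. If $a>\gamma$, the choice $c(t)=z(t)$ gives an admissible model invariant under $V+\mathbb Re$, by Lemma 4.4(iv). This contradicts maximality.

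Hence $z(t)=c_0+O(t^\gamma)$, and we may take $c(t)=c_0$. Replacing $t$ by $\kappa t$ shows that the limit $M'$ satisfies $M'=M'[0,\kappa^\gamma,\kappa]$. It is therefore homogeneous of degree $\gamma$. We replace $M$ by $M'$.

If $\gamma=0$, take any $z_0\in Z_1\setminus T$, with $p=z_0$ and $\mu=0$. Assume from now on that $\gamma\ne0$. Then $T$ is a closed cone. Put $Y=(Z_1\setminus T)\cap V^\perp$, a nonempty set.

*Step 2: we may assume that $Y$ is bounded away from $0$ if $\gamma>0$, and bounded if $\gamma<0$.* Suppose otherwise, and define
$$\psi(s)=\sup\{\operatorname{dist}(z,T):z\in Y,\ \|z\|=s\}.$$
Put $s=1/t$ if $\gamma>0$, and $s=t$ if $\gamma<0$. By definability, $\psi(s)$ is defined and positive for large $t$, and $\psi(s)\sim\psi_0s^\nu$ with $\psi_0>0$. If $\gamma>0$, then $\nu\ge1$, because $0\in T$. If $\gamma<0$, then $\nu\le0$, because $\omega(1)<\infty$. Choose a definable $y(t)\in Y$ with $\|y(t)\|=s$ and $\operatorname{dist}(y(t),T)\ge\psi(s)/2$. Then $y(t)=s(e+o(1))$ for a unit vector $e\in V^\perp$.

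Suppose first that $\nu\ne1$, so that $s^\nu=o(s)$. Let $(T',Z')$ be the limit of $M[y(t),s^\nu,1]$. Then $T'\neq\emptyset$ and $0\in Z'_1\setminus T'$. By Lemma 4.4(iv), this model is invariant under $V+\mathbb Re$.

Consider points $u\in Z_{\lambda'}\setminus T$ with $u=y(t)+O(s^\nu)$ and $\lambda'\to\lambda$. The point $(\lambda')^{-\gamma}Qu$ lies in $Y$ and has norm $\lambda^{-\gamma}s(1+o(1))$. Consequently
$$\operatorname{dist}(u,T)\le\psi_0\lambda^{\gamma(1-\nu)}s^\nu(1+o(1)).$$
Thus $\operatorname{dist}(\cdot,T')\le\psi_0\lambda^{\gamma(1-\nu)}$ on $Z'_\lambda$. Since $\gamma(1-\nu)<0$, the new model is admissible, contradicting maximality.

So $\nu=1$. The limit $(T,Z')$ of $M[0,s,1]$ is homogeneous of degree $\gamma$, and $e\in Z'_1\setminus T$. Replacing $t$ by $\kappa t$ shows that $Z'_1$ is a cone. Hence $Z'_\lambda=\lambda^\gamma Z'_1=Z'_1$, and this model is also homogeneous of degree $0$. In that case the lemma holds with $p=z_0=e$.

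*Step 3: choice of $z_0$.* Let $\phi=\inf_Y\|z\|$ if $\gamma>0$, and $\phi=\sup_Y\|z\|$ if $\gamma<0$. By Step 2, $0<\phi<\infty$. For $z\in Y$, take $z'\in Z_2\setminus T$ from Lemma 4.4(ii). Then $Qz'\in2^\gamma Y$. Along a sequence in $Y$ with $\|z\|\to\phi$, this gives
$$(E(2)-1)\operatorname{dist}(z,T)\ge\|Qz'-z\|\ge|2^\gamma-1|\phi-o(1).$$
The sequence stays away from $T$, so $\phi$ is attained at some $z_0\in Y$.

Choose $\varepsilon\in(0,1)$ with $2\varepsilon\phi<\operatorname{dist}(z_0,T)$. If $\gamma>0$, then $Z_1\setminus T\subset\{z:\|z\|\ge\phi\}$, and we take $p=(1-\varepsilon)z_0$. If $\gamma<0$, then $Z_1\setminus T\subset\{z:\langle z,z_0\rangle\le\phi^2\}$, and we take $p=(1+\varepsilon)z_0$. In both cases the closed ball about $p$ of radius $\varepsilon\phi$ meets $Z_1$ only at $z_0$, and (4.3) holds for some $\mu$. ∎

*Proof of Theorem 4.1.* Take the model of Lemma 4.5 and a sequence (4.2) converging to it. For $\lambda\in[1,2]$, let $z_j(\lambda)$ be a nearest point of $Z^j_\lambda$ to $\lambda^\gamma p$. We use one selection that is definable in $(c_j,s_j,w_j,\lambda)$. By Lemma 4.4(i), homogeneity, and uniqueness of the nearest point in the model,
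$$z_j(\lambda)\to\lambda^\gamma z_0\quad\text{for every }\lambda\in[1,2].$$

By (D3), after passing to a subsequence there is an open interval $J\subset[1,2]$ on which all the $z_j$ are $C^1$, and each coordinate is either convex for all $j$ or concave for all $j$. When differentiable convex functions converge pointwise to a differentiable function, their derivatives converge too [21, Theorem 25.7].

Since each $w_j$ is good, we can fix $\lambda\in J$ with $\lambda w_j\notin F(B\setminus\Omega)$ for all $j$. With $\zeta=\lambda^\gamma z_0\notin T$, we have
$$z_j(\lambda)\to\zeta,\qquad \lambda z_j'(\lambda)\to\gamma\zeta.\tag{4.4}$$

Put $x_j=c_j+s_jz_j(\lambda)$. For large $j$ this point lies in the interior of $B$ and outside $S$. Hence $F(c_j+s_jz_j(\lambda'))=\lambda'w_j$ for $\lambda'$ near $\lambda$, and $x_j\in\Omega$. Differentiation gives
$$F'(x_j)\,s_j\lambda z_j'(\lambda)=F(x_j).$$
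Let $Q_j$ be the orthogonal projection onto $(\ker F'(x_j))^\perp$. The Newton step is then
$$N(x_j)-x_j=-s_jQ_j\lambda z_j'(\lambda).\tag{4.5}$$

Since $F'$ has constant rank near $x_j$, the fiber of $F$ through $x_j$ is a manifold with tangent space $\ker F'(x_j)$. By the nearest point property, $n_j=\lambda^\gamma p-z_j(\lambda)$ satisfies $Q_jn_j=n_j$. By (4.3), $\mu n_j\to\gamma\zeta$. Together with (4.4), this yields
$$\|Q_j\lambda z_j'(\lambda)-\mu n_j\|\le\|\lambda z_j'(\lambda)-\mu n_j\|\to0.$$
It follows from (4.5) that $(N(x_j)-c_j)/s_j\to(1-\gamma)\zeta$. Either $\gamma=0$ or $T$ is a closed cone, and $1-\gamma\ge0$. Therefore
$$\frac{\operatorname{dist}(N(x_j),S)}{\operatorname{dist}(x_j,S)}\longrightarrow\frac{\operatorname{dist}((1-\gamma)\zeta,T)}{\operatorname{dist}(\zeta,T)}=1-\gamma\ge1-\frac1\theta .$$
Since $\|x_j\|\le2R$ and $R$ was arbitrarily small, the theorem follows. ∎

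## 5. Special cases and applications

Throughout this section $C=\{0\}$, and $F$ is analytic and not identically zero near $\bar x\in S$.

### 5.1. Newton's method

When $F'$ is surjective on $\Omega$, as it is for a square system with $\det F'\not\equiv0$, the outer function plays no role.

**Corollary 5.1.** *Suppose that $F'$ has rank $m$ on $\Omega$. Then $\bar x$ is quasi-regular if and only if there are $K$ and $q<1/2$ such that*
$$\|N(x)-x\|\le K\operatorname{dist}(x,S),\qquad \operatorname{dist}(N(x),S)\le q\operatorname{dist}(x,S)\tag{5.1}$$
*for all $x\in\Omega$ near $\bar x$. In that case the error bound holds, $S$ is locally a manifold, and the convergence is uniformly quadratic.*

*Proof.* On $\Omega$ we have $N(x)-x\in\mathcal D(x)$. Since $\Omega$ is dense and $\mathcal D$ has closed graph, the first inequality implies (3.2). Apply Theorem 4.1, Lemma 2.2 and Proposition 3.2. ∎

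For square systems, the bound on the step can be deduced if quadratic convergence survives changes of variables.

**Corollary 5.2.** *Let $m=v$ and $\det F'\not\equiv0$. Then $\bar x$ is quasi-regular if and only if both of the following hold.*

(i) *$N(x)\to\bar x$ as $x\to\bar x$ in $\Omega$.*

(ii) *For each map $\Phi(\xi)=\bar x+\xi+\langle e,\xi\rangle^2w$, with $e,w\in\mathbb R^v$, the Newton map $N_\Phi$ of $F\circ\Phi$ satisfies*
$$\operatorname{dist}(N_\Phi(\xi),\Phi^{-1}(S))=O\big(\operatorname{dist}(\xi,\Phi^{-1}(S))^2\big)\quad\text{as }\xi\to0\text{ with }\Phi(\xi)\in\Omega.$$

*Proof.* Quasi regularity is invariant under local diffeomorphisms, so it implies (i) and (ii) by Proposition 3.2.

Conversely, (ii) with $w=0$ gives the second inequality in (5.1). Suppose the first fails. Choose a definable curve $x(t)\to\bar x$ in $\Omega\setminus S$ along which $d=N(x)-x$ satisfies $\|d\|/\operatorname{dist}(x,S)\to\infty$. By (i), $d\to0$. Let $e=\lim d/\|d\|$, and let $T$ be the limit of $T_t=((S\cap B)-N(x))/\|d\|^2$.

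The set $\{(z,1/t):z\in T_t\}$ has dimension at most $v$, and its frontier contains $T\times\{0\}$. So $\dim T<v$, and we may choose $w\notin T$. For $\xi=\Phi^{-1}(x)$,
$$\Phi(N_\Phi(\xi))=x+d+\langle e,\Phi'(\xi)^{-1}d\rangle^2w=N(x)+\|d\|^2(w+o(1)).$$
This point is at distance at least $c\|d\|^2$ from $S$ for some $c>0$, contradicting (ii). Hence (5.1) holds, and Corollary 5.1 applies. ∎

### 5.2. Normal forms

In two cases the systems of Theorem 4.2 can be described explicitly. The argument is the linearization of an Euler-like vector field; compare [6]. Holomorphic maps are regarded as real analytic maps when the preceding results are applied.

**Theorem 5.3.** *Suppose that either* (i) *$\bar x$ is an isolated zero, or* (ii) *$F$ is holomorphic and $F'$ is injective on $\Omega$. Then $\bar x$ is quasi-regular if and only if there are analytic coordinates $(u,s)$ centered at $\bar x$ in which*
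$$F(u,s)=A(s)u,\qquad A(s)\text{ injective}.$$
*In case* (i) *the variable $s$ is absent. In case* (ii) *the coordinates can be taken holomorphic.*

*Proof.* In such coordinates $(-u,0)$ solves the linearized equation and has norm $O(\|F\|)$, so $\bar x$ is quasi-regular.

Conversely, let $\bar x$ be quasi-regular. By Proposition 3.2 and Lemma 2.2, $S=\{PF=0\}$ near $\bar x$. The field $X=-F'^\dagger F$ on $\Omega$ extends analytically to a neighborhood of $\bar x$. In case (i) this holds because $F'(\bar x)$ is injective. In case (ii), $X$ is holomorphic on $\Omega$ by Cramer's rule and is bounded, so Riemann's extension theorem applies. The extension satisfies $F'X=-F$ and $\|X\|\le\beta\|F\|$.

Its flow $\varphi_t$ therefore satisfies $F\circ\varphi_t=e^{-t}F$. Near $\bar x$ the flow exists for all $t\ge0$ and converges uniformly to a retraction $\pi$ onto $S$, with $\pi\circ\varphi_t=\pi$. The map $\pi$ is constant in case (i) and holomorphic in case (ii).

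The kernel of $PF'(\bar x)$ is the tangent space of $S$, on which $\pi'(\bar x)$ is the identity. Hence $(u,s)=(PF,\pi)$ are local coordinates, once $S$ is given a chart. In these coordinates $\varphi_t(u,s)=(e^{-t}u,s)$, so
$$F(u,s)=\lim_{t\to\infty}e^tF(e^{-t}u,s)=\partial_uF(0,s)u.$$
The matrix $A(s)=\partial_uF(0,s)$ is injective because $PA(s)u=u$. ∎

At an isolated zero, the first inequality in (3.1) follows from the second. So the method contracts by a factor below $1/2$ for every $h\in\mathcal H(\{0\})$ exactly when the equations are linear combinations of those of an equivalent nonsingular square system.

## 6. Examples

**Example 6.1.** For $F(x)=x^k$ on $\mathbb R$ and $C=\{0\}$, we have $\theta=k$ and $N(x)=(1-1/k)x$. Equality holds in Theorem 4.1. The case $k=2$ shows that $q<1/2$ cannot be relaxed to $q\le1/2$ in Theorem 4.2.

**Example 6.2.** Let $F(x)=(x,x^2)$ and $C=\{0\}$. For $h=\|\cdot\|$ the iteration near $0$ is $x\mapsto2x^3/(1+4x^2)$. Yet $\mathcal D(x)=\emptyset$ for $x\ne0$. Thus fast convergence for a single outer function does not imply quasi regularity.

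**Example 6.3.** Let $F(y,z)=(yz,y^2z)$ and $C=\{0\}$. Off $S=\{yz=0\}$ the Newton step is $(0,-z)$, and it lands in $S$. But $S$ is singular at the origin, so $\theta\ge2$. The bound on the step cannot be omitted from Theorem 4.1 or from condition (c).

The assumption $F(\bar x)\in\operatorname{ri}C$ is also essential. By a *half-flat* we mean a closed half of an affine subspace.

**Proposition 6.4.** *Let $c$ be a relative boundary point of $C$ near which $C$ is not a half-flat. Then there is a polynomial map $F$ with $F(0)=c$ such that $0$ is not quasi-regular, although Algorithm A is $q$-contractive at $0$ for all $h\in\mathcal H(C)$, $\eta$, $\Delta$ and $q>0$.*

*Proof.* Choose $e$ with $c+e\in\operatorname{ri}C$. Near $0$, and within its linear hull, $C-c$ is the epigraph in the direction $e$ of a finite convex function $g$ with $g(0)=0$. By assumption, $g$ is not linear near $0$.

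There is a line $\mathbb Ru$ on which $g$ is not linear near $0$. Otherwise, subtracting a subgradient would give a nonnegative convex function that vanishes near $0$ on each coordinate axis, and hence on a neighborhood of $0$. Two cases remain.

In the first case, after possibly replacing $u$ by $-u$, the function $\tau\mapsto g(\tau u)$ is linear on no interval $[0,\varepsilon]$. Put $F(x)=c+x(u+g'(0;u)e)$ for $x\in\mathbb R$. Since $F$ is affine, $x+\mathcal D(x)=S$. So every step near $0$ lands in $S$ and has length at most $\eta\operatorname{dist}(x,S)$. For $x\downarrow0$, however, $\delta(x)=x$ and $\rho(x)=o(x)$.

In the second case, $g(\tau u)$ is locally linear on each side of $0$, with different slopes. A planar section of $C$ then coincides near $c$ with $c+\{\alpha_1a_1+\alpha_2a_2:\alpha_1,\alpha_2\le0\}$, for independent vectors $a_1,a_2$. Put
$$F(y,t)=c+yt^2a_1+(y-t^4)a_2.$$
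Near the origin $S=\{y\le0\}$. For $y>0$ we have $(-y,0)\in\mathcal D(y,t)$. So each step $d=(d_1,d_2)$ belongs to $\mathcal D(y,t)$, has norm at most $\eta y$, and satisfies
$$t^2(y+d_1)\le-2ytd_2,\qquad y+d_1\le t^4+4t^3d_2.$$
Use the first inequality when $|t|\ge\sqrt y$, and the second otherwise. In both situations $y+d_1\le K'y^{3/2}$ for a constant $K'$. This proves contractivity, and it also shows that $\delta(y,t)\ge y/2$ near the origin. On the curve $y=t^4$, however, $\rho(y,t)=O(t^6)$. ∎

Even uniform quadratic convergence does not suffice at boundary points of polyhedral sets.

**Example 6.5.** Let $F(y,t)=(yt,\ yt^2,\ y-t^4,\ -y-t^4)$ and $C=\{0\}^2\times(-\infty,0]^2$. Then $S=\{y=0\}$, and $\mathcal D(y,t)=\{(-y,0)\}$ for $y\ne0$. Near the origin the algorithm reaches $S$ in one step for every $h\in\mathcal H(C)$. On $y=t^4$ we have $\delta=t^4$ and $\rho=O(|t|^5)$, so the origin is not quasi-regular.

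## 7. Conclusion

For analytic equations with Euclidean norms, quasi regularity of a solution is equivalent to the estimates (1.4) holding for every convex outer function with the prescribed minimizers. At any other solution, some such function produces either steps that are not of the order of the distance to the solution set, or a worst one-step factor of at least $1/2$. When the linearized equations have solutions of that order, the factor is at least $1-1/\theta$.

These statements are uniform over a neighborhood, and individual sequences may converge faster. We have not settled the converse for smooth nonanalytic maps, for non-Euclidean norms on $\mathbb R^v$, or for equations together with a single active inequality, which is the case left out of Proposition 6.4.

## REFERENCES

[1] J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer, Berlin, 1984.

[2] R. Behling and A. Iusem, *The effect of calmness on the solution set of systems of nonlinear equations*, Math. Program., 137 (2013), pp. 155–165.

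[3] A. Ben-Israel, *A Newton–Raphson method for the solution of systems of equations*, J. Math. Anal. Appl., 15 (1966), pp. 243–252.

[4] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program., 195 (2022), pp. 553–603.

[5] J. V. Burke and M. C. Ferris, *A Gauss–Newton method for convex composite optimization*, Math. Programming, 71 (1995), pp. 179–194.

[6] H. Bursztyn, H. Lima, and E. Meinrenken, *Splitting theorems for Poisson and related structures*, J. Reine Angew. Math., 754 (2019), pp. 281–312.

[7] D. W. Decker, H. B. Keller, and C. T. Kelley, *Convergence rates for Newton's method at singular points*, SIAM J. Numer. Anal., 20 (1983), pp. 296–314.

[8] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[9] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

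[10] H. Federer, *The singular sets of area minimizing rectifiable currents with codimension one and of area minimizing flat chains modulo two with arbitrary codimension*, Bull. Amer. Math. Soc., 76 (1970), pp. 767–771.

[11] O. P. Ferreira, M. L. N. Gonçalves, and P. R. Oliveira, *Convergence of the Gauss–Newton method for convex composite optimization under a majorant condition*, SIAM J. Optim., 23 (2013), pp. 1757–1783.

[12] A. Fischer, *Local behavior of an iterative framework for generalized equations with nonisolated solutions*, Math. Program., 94 (2002), pp. 91–124.

[13] A. Griewank, *On solving nonlinear equations with simple singularities or nearly singular solutions*, SIAM Rev., 27 (1985), pp. 537–563.

[14] Y. Hu, C. Li, and X. Yang, *On convergence rates of linearized proximal algorithms for convex composite optimization with applications*, SIAM J. Optim., 26 (2016), pp. 1207–1235.

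[15] A. F. Izmailov, A. S. Kurennoy, and M. V. Solodov, *Critical solutions of nonlinear equations: Local attraction for Newton-type methods*, Math. Program., 167 (2018), pp. 355–379.

[16] K. Jittorntrum and M. R. Osborne, *Strong uniqueness and second order convergence in nonlinear discrete approximation*, Numer. Math., 34 (1980), pp. 439–455.

[17] C. Li and K. F. Ng, *Majorizing functions and convergence of the Gauss–Newton method for convex composite optimization*, SIAM J. Optim., 18 (2007), pp. 613–642.

[18] C. Li and X. H. Wang, *On convergence of the Gauss–Newton method for convex composite optimization*, Math. Program., 91 (2002), pp. 349–356.

[19] G. W. Reddien, *On Newton's method for singular problems*, SIAM J. Numer. Anal., 15 (1978), pp. 993–996.

[20] S. M. Robinson, *Extension of Newton's method to nonlinear functions with values in a cone*, Numer. Math., 19 (1972), pp. 341–347.

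[21] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[22] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[23] N. Yamashita and M. Fukushima, *On the rate of convergence of the Levenberg–Marquardt method*, Comput. Suppl., 15 (2001), pp. 239–249.

[24] N. Yudin and A. Gasnikov, *Optimal Gauss–Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems*, preprint, arXiv:2612.00355, 2026.
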